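# How many scenarios must be disclosed? The price of private data in multi-agent scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m$ agents impose private convex constraints on $n$ variables and hold independent datasets from one distribution. Existing certificates pass through the agents' individual risks, whose sum can exceed the joint risk by a factor $m$. We study how much data must be disclosed to recover the performance of a common dataset. For datasets of Poisson size with mean $N$, we reproduce the common-scenario solution in distribution with a bound on the expected number of disclosed scenarios that does not depend on $N$. The bound is $O(mn)$ for a fixed cost tolerance, under a volume condition on the robust feasible set, and $O(mn^3)$ for the exact solution, when constraint boundaries do not accumulate. Conversely, for randomly encoded $r$-bit scenarios, every broadcast protocol using $2^{o(r)}$ bits and scenarios can be simulated by disclosing about one scenario per $r$ bits of leaked information. Two worst-case laws follow as $r\to\infty$. Mean risk $cn/N$ at nearly the common-scenario cost takes $\Theta(\min\{mn,N\}/c)$ scenarios, under the volume condition and over an explicit range of $c$. With one uncertain lower bound per local variable and $N\gg n$, exact reproduction takes asymptotically $n$ scenarios.

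## 1. INTRODUCTION

Many networked decision problems take the form

$$
\mathrm P_\delta:\quad \min_{x\in X} f(x)\quad\text{subject to } x\in X_i(\delta),\quad i=1,\dots,m,\ \ \delta\in\Delta ,
$$

where $X\subset\mathbb R^n$ and only agent $i$ knows the map $X_i(\cdot)$. The law $\mathbb P$ of $\delta$ is accessible through independent samples, called scenarios. The individual and joint risks of a decision are

$$
V_i(x)=\mathbb P\{x\notin X_i(\delta)\},\qquad V(x)=\mathbb P\Big\{x\notin\bigcap_i X_i(\delta)\Big\}.
$$

Falsone et al. (2020), following Margellos et al. (2018), compare two settings:

(a) all agents enforce their constraints on one common dataset;

(b) each agent uses its own private dataset.

Setting (a) is covered by classical scenario theory (Calafiore and Campi, 2006; Campi and Garatti, 2008). For (b), Falsone et al. certify $V$ through $V\le\sum_iV_i$, and read the gap between their bounds and the classical ones as a price for privacy. Garatti et al. (2026) sharpen these certificates considerably and make them uniform in $m$, again deducing the joint risk from the individual ones.

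Individual risks cannot tell whether the agents fail together or separately. If they fail together, then $\sum_iV_i=mV$, and the agents pay for $m$ times more protection than they can certify. Sharing a dataset removes the loss, but discloses $N$ scenarios, and $N$ is of order $n/\varepsilon$ for a risk level $\varepsilon$. We ask how much disclosure is really needed.

Our first contribution is that the agents can work with a *virtual* common dataset, of Poisson size, which none of them holds. They obtain its solution to a fixed tolerance with $O(mn)$ expected disclosures under a volume condition (Theorem 1). They obtain it exactly with $O(mn^3)$ under a non-accumulation condition (Theorem 2). As in the distributed algorithms considered by Falsone et al., messages about the constraint sets in $\mathbb R^n$ are not counted as disclosures.

Our second contribution is a converse for arbitrary interactive broadcast protocols, on problems with long, randomly encoded scenarios and with subexponential resources (Theorem 3). It shows that coding cannot substitute for disclosure. It yields matching worst-case lower bounds, and shows that without disclosure the sum of the individual risks is essentially all that can be certified (Theorem 4).

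Several ingredients come from elsewhere. Rejecting samples that fall in a region already explored is the device of Karp et al. (1989) for measuring unions, and of Dombry et al. (2016) for simulating max-stable processes. Theorem 2 borrows the progress argument of Clarkson (1995). Theorem 3 adapts the density-restoring simulation of Göös et al. (2017). Their theorem has two parties, one holding pointers and the other tables, and charges communication up to a constant factor. Here each of $m$ parties holds both, only leaked information is charged, and the leading constant is one. Constraint-exchange algorithms such as Carlone et al. (2014) solve a program whose constraints are already held by the agents. Our difficulty is that evaluating $X_i(\delta)$ on another agent's scenario needs information from both agents.

Section 2 gives the schemes and Section 3 the converse. Section 4 combines them for two classes of distributed programs, and Section 5 concludes.

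## 2. COMMON-SCENARIO SOLUTIONS FROM PRIVATE DATA

Measurability is taken for granted, as is customary. The following holds throughout.

**Assumption 1.** (convexity and feasibility).

1. $f:\mathbb R^n\to\mathbb R$ is convex, and $X$ is compact and convex.
2. Every $X_i(\delta)$ is closed and convex.
3. Any finitely many sets $X_i(\delta)$ have a common point in $X$.

### 2.1 Common scenarios

Order the points of $X$ lexicographically by $(f(x),x_1,\dots,x_n)$, and write $\prec$ for this order. The *solution* of a finite family of constraints is its least feasible point. The sets $\{x\in X:x\prec z\}$ are convex, so by Helly's theorem some subfamily of at most $n$ constraints has the same solution. Let $d\in\{1,\dots,n\}$ be any known bound on the size of such a *support set*.

If $x\prec z$, every point other than $z$ of the segment between them precedes $z$. Hence removing constraints that contain the solution in their interior does not change the solution.

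A *dataset* consists of a Poisson number, with mean $N$, of independent scenarios, each carrying an independent uniform *stamp* in $[0,1]$. It is thus a Poisson process on $\Omega=\Delta\times[0,1]$ with intensity $\nu=N\,\mathbb P\otimes\mathrm{Leb}$. For a common dataset $S$, let $x^*$ be the solution of

$$
\mathrm P_S:\quad \min_{x\in X}f(x)\quad\text{subject to } x\in X_i(\delta),\quad i=1,\dots,m,\ \ \delta\in S.
$$

**Lemma 1.**

(i) Fix finitely many constraints. Let each agent add its own constraints for an independent Poisson batch of scenarios with mean size $\mu$, and let $z$ be the solution. Then $\mathbb E\sum_iV_i(z)\le d/\mu$. Likewise, $\mathbb EV(x^*)\le d/N$.

(ii) $\mathbb E\exp\big(NV(x^*)/(2d)\big)\le4$.

*Proof 1.* (i) By the Mecke equation (Last and Penrose, 2017), $\mu\,\mathbb E\sum_iV_i(z)$ is the expected number of batch constraints violated by the solution computed without them. Each of these belongs to every support set, so there are at most $d$. The same argument applies to $S$.

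(ii) We use the block argument of Bousquet et al. (2020). Split the stamps into $2d$ equal intervals. For a set $I$ of $d$ intervals, let $x_I$ be the solution for the scenarios stamped in $I$. For some $I$ we have $x^*=x_I$, and then $x_I$ satisfies all remaining scenarios. For fixed $I$, the latter event has probability $e^{-NV(x_I)/2}$ given $x_I$. Therefore $\mathbb Ee^{NV(x^*)/2}\le\binom{2d}d\le4^d$, and Jensen's inequality gives the claim. ∎

### 2.2 Private scenarios

Now agent $i$ holds its own dataset $S_i$, and these are independent. To *disclose* a scenario is to broadcast it with its stamp. Let $D$ be the number of disclosures.

A *query* by agent $i$ consists of a set $A\subseteq\Omega$ and a real score on $\Delta$, both of which agent $i$ can evaluate. Points are ranked by score and then by stamp. The score is zero unless specified.

On a common dataset $S$, the query returns the highest point of $S\cap A$ not returned before, or "none". Its *window* is the part of $A$ ranked at least as high as the answer, or all of $A$ if the answer is "none".

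A *scan algorithm* makes almost surely finitely many queries, chosen from earlier answers and independent randomness, and then produces an output. Let $T$ be the number of returned points, $W^i$ the union of the windows of agent $i$, and $W=\bigcup_iW^i$.

**Proposition 1.** Every scan algorithm can be run on $S_1,\dots,S_m$ so that its queries, answers and output have the same joint law as on $S$. Moreover,

$$
\mathbb ED=\sum_i\mathbb E\,\nu(W^i),\qquad \mathbb ET=\mathbb E\,\nu(W). \tag{1}
$$

If $T\le k$ always, then $\Pr\{\nu(W)>s\}\le\Pr\{\mathrm{Poisson}(s)\le k\}$ for all $s>0$.

*Proof 2.* Use $W^i$ and $W$ also for their current values. To answer a query, agent $i$ discloses the points of $S_i\cap(A\setminus W^i)$ from the top down. After each disclosure, every other agent says whether the point lies in one of its earlier windows. The first point lying in none is the answer. If there is no such point, the answer is "none".

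We claim that, given the past, the restrictions of the $S_j$ to $\Omega\setminus W^j$ are independent Poisson processes of intensity $\nu$. Traverse $A\setminus W^i$ downwards, using the $\nu$-measure covered as a clock. Since stamps are continuous, points arrive as a marked unit-rate Poisson process. The traversal ends at a stopping time, so the strong Markov property proves the claim by induction.

Since $W^i\subseteq W$, the answer is the top point of a Poisson process of intensity $\nu$ on $A\setminus W$. On a common dataset, the points already returned are exactly those of $S\cap W$. The same induction shows that the answer has the same conditional law there.

By optional stopping, the expected number of disclosures in a query equals the expected increase of $\nu(W^i)$. This gives the first identity. Finally, concatenate the traversals of the sets $A\setminus W$ on $S$. The returned points form a unit-rate Poisson process observed up to the stopping time $\nu(W)$. This gives the second identity and the tail bound. ∎

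*A bound linear in $m$ and $n$.* Let $F$ be the feasible set of $\mathrm P_\delta$, and let $\operatorname{osc}f=\max_Xf-\min_Xf$.

**Theorem 1.** Suppose that $\operatorname{vol}F\ge\rho^n\operatorname{vol}X>0$. Fix $\eta\in(0,1)$ and $g\in\{1,\dots,m\}$, and put

$$k=\big\lceil2.2\,n\ln(1/(\rho\eta))\big\rceil.$$

There is a scheme with $\mathbb ED\le\lceil m/g\rceil k$ whose output $\hat x$ can be coupled with $S$ so that $f(\hat x)\le f(x^*)+\eta\operatorname{osc}f$. It satisfies

$$
\mathbb EV(\hat x)\le \frac{gk}{N},\qquad \Pr\{V(\hat x)>\varepsilon\}\le\Pr\{\mathrm{Poisson}(N\varepsilon/g)\le k\}.
$$

For $g=1$, the point $\hat x$ is also feasible for $\mathrm P_S$.

*Proof 3.* By Proposition 1 it suffices to describe a scan algorithm on $S$. Split the agents into $g$ groups of size at most $\lceil m/g\rceil$, and give the groups disjoint stamp intervals of length $1/g$. Each agent enforces only the scenarios stamped in its group's interval.

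Run $k$ steps of the center-of-gravity method, starting from $X$. Let $z$ be the centroid of the current body. If $z$ violates an enforced constraint of a scenario already returned, cut with a halfspace through $z$ containing that constraint set. Otherwise the agents query in turn, agent $i$ taking for $A$ the points stamped in its interval with $z\notin X_i(\delta)$. At the first returned point, cut in the same way. If all answers are "none", *accept* $z$ and cut with a subgradient of $f$. If that subgradient vanishes, $z$ minimizes $f$ and we stop. Output the best accepted point.

A halfspace through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960), and $(1-1/e)^k<(\rho\eta)^n$. So, unless we stop early, some point $x$ of $(1-\eta)x^*+\eta F$ is cut off. As $x$ is feasible for $\mathrm P_S$, this happens at an accepted $z$, and

$$f(z)\le f(x)\le f(x^*)+\eta\operatorname{osc}f.$$

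We have $T\le k$, and each point of $\Omega$ lies in at most $\lceil m/g\rceil$ of the $W^i$. Thus (1) bounds $\mathbb ED$. All answers at $\hat x$ were "none", so $\nu(W)\ge(N/g)V(\hat x)$. Proposition 1 now gives both risk bounds. For $g=1$, accepted points satisfy every constraint of $\mathrm P_S$. ∎

*The exact solution.* Results such as that of Campi and Garatti (2008) concern the exact optimizer, which can be reproduced as well.

**Assumption 2.** (non-accumulation). $\mathbb P\{x\in\partial X_i(\delta)\}=0$ for all $x\in X$ and all $i$.

**Theorem 2.** Under Assumption 2, there is a scheme whose output has exactly the law of $x^*$ and for which

$$\mathbb ED\le8md^2(d+1).$$

Besides $S_i$, each agent uses on average at most $4N/m$ further private scenarios.

*Proof 4.* Put $\mu=N/(2md)$, and let $R$ be the set of scenarios returned so far. Repeat the following round.

1. Each agent draws a fresh private Poisson batch of mean size $\mu$.
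2. The agents compute the solution $z$ when each enforces its constraints on $R$ and on its own batch.
3. By repeated queries, they return all scenarios of $S$ violated by $z$.
4. If there were none, and $z$ is also the solution for $R$ alone, they stop and output $z$.

At termination $z$ solves a relaxation of $\mathrm P_S$ and is feasible for it, so $z=x^*$. A round increases $\sum_i\nu(W^i)$ by at most $N\sum_iV_i(z)$. By Lemma 1(i), this has conditional mean at most $Nd/\mu=2md^2$.

Call a round *lucky* if $x^*$ satisfies all its batch constraints. Given $S$, rounds are lucky independently, with probability

$$
e^{-\mu\sum_iV_i(x^*)}\ge e^{-NV(x^*)/(2d)} .
$$

Fix a support set of $\mathrm P_S$. In a lucky round $z\preceq x^*$, and there are two cases.

- If $z\prec x^*$, then $z$ violates a constraint of the support set. Its scenario is not yet in $R$ and is returned in this round.
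- If $z=x^*$, then by Assumption 2 the point $z$ is almost surely interior to all batch constraints. Hence it is the solution for $R$, and the scheme stops.

So $d+1$ lucky rounds suffice. By Lemma 1(ii), the expected number of rounds is at most $4(d+1)$. The bound on $\mathbb ED$ follows from (1), and $4(d+1)\mu\le4N/m$. ∎

In words, every guarantee on the law of the common-scenario solution, for risk or for cost, is available with private data. The disclosure bound is the same however small the target risk is.

**Remark 1.** (regular problems). In Theorem 1, suppose also that $f$ is $\alpha$-strongly convex and that $\mathbb P\{\operatorname{dist}(x,\partial X_i(\delta))\le s\}\le Cs$ for all $x,i,s$. Take $g=1$, $s=1/(CmN)$ and $\eta<\alpha s^2/(2\operatorname{osc}f)$, so that $\|\hat x-x^*\|<s$. Then return all scenarios having a constraint boundary within $s$ of $\hat x$. By (1), this adds at most one expected disclosure. The constraints of the other scenarios contain $x^*$ in their interior, so the returned scenarios determine $x^*$. For fixed $\alpha,C,\rho$ and $\operatorname{osc}f$, exactness therefore costs $O(mn\log(mN))$ disclosures.

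*Additive uncertainty.* The next scheme is the algorithm of Dombry et al. (2016) in the present language.

**Proposition 2.** Suppose that the uncertain constraints are $q$ scalar inequalities $a_l(x)\ge w_l(\delta)$, each known to one agent. Then the whole feasible set of $\mathrm P_S$ can be reproduced in law with $\mathbb ED\le q$.

*Proof 5.* For each $l$, query with score $w_l$ the set where $w_l$ exceeds its values on all scenarios returned so far. This determines $\max_{\delta\in S}w_l(\delta)$. The window contains only points ranked at least as high as the top point of $S$, a set we take to be $\Omega$ if $S$ is empty. The measure of that set is the minimum of $N$ and a unit exponential variable. Apply (1). ∎

## 3. NECESSITY OF DISCLOSURE

Counting disclosures does not cover schemes that exchange hashes, sketches or perturbed data. We now allow all of these. In this section $m\ge2$, and $\log$ is to base 2.

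### 3.1 Protocols and leakage

A *finite problem* consists of public data $X$, $f$ and constraint sets $C_i(a)$, indexed by *labels* $a\in\{0,1\}^b$. Let $\mathcal Y=\{0,1\}^{bm}$ and $\Delta=\{0,1\}^r$. An *encoding* is an onto map $h=(h_1,\dots,h_m):\Delta\to\mathcal Y$. It defines

$$X_i(\delta)=C_i(h_i(\delta)).$$

Given an unknown law $Q$ on $\mathcal Y$, a scenario is generated by drawing $y\sim Q$ and then $\delta$ uniformly from $h^{-1}(y)$. The risks and the law of $x^*$ depend only on $Q$. We take $h$ uniformly at random. Any guarantee valid for all encodings also holds on average over $h$.

There are $M$ scenarios $\delta^{(j)}$, independent given $h$, with label vectors $y^{(j)}=h(\delta^{(j)})$. Agent $i$ knows $h_i$ and the scenarios with $j\in J_i$, where the $J_i$ partition $\{1,\dots,M\}$. We call $y_i^{(j)}$, for $j\in J_i$, the *own label* of scenario $j$.

A *protocol* broadcasts $B$ bits interactively, using public and private coins. Its transcript $\Pi$ includes the public coins, and determines both the next speaker and the output $\hat x$. Its *leakage* is the conditional mutual information

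$$
\mathcal L(Q)=I\big(\delta^{(1)},\dots,\delta^{(M)};\,\Pi\ \big|\ y^{(1)},\dots,y^{(M)}\big)\le B .
$$

This is what an observer learns about the scenarios beyond their labels. It vanishes if each agent uses only the constraint sets generated by its own data.

An *opening scheme* is a centralized randomized procedure that sees all own labels and may adaptively *open* an index $j$ to see the whole of $y^{(j)}$. Here $D$ denotes the number of openings.

**Theorem 3.** Let $G=2^bmrBM$, and suppose that $r>r_1:=9m\log G$. For every protocol there is an opening scheme such that, for every $Q$, the two outputs are within $6/G$ in total variation, and

$$
\mathbb E_QD\le\frac{\mathcal L(Q)+1}{r-r_1}+\frac2r .
$$

*Proof 6.* Fix the label vectors $y=(y^{(j)})_j$.

*Step 1: a product model.* Write $\delta^{(j)}=(\alpha_j,u_j)$, where the *tag* $\alpha_j$ has $\lceil3\log G\rceil$ bits and the *pointer* $u_j$ takes $L\ge2^r/(2G^3)$ values. In the *planted model*, the scenarios are independent and uniform, $h$ is a uniform map, and each $h(\delta^{(j)})$ is then overwritten by $y^{(j)}$.

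Put $\lambda=2^r/|\mathcal Y|\ge G^{8m}$. In the planted model the tags are distinct except with probability $M^2/G^3\le1/G$. Overwriting changes the size of each fibre of $h$ by at most $M\le\lambda/(2G^2)$. By Chebyshev's inequality, all fibre sizes therefore lie in $(1\pm G^{-2})\lambda$, except with probability $4G^4|\mathcal Y|/\lambda\le1/G$. An outcome with both properties has true probability at least $(1+G^{-2})^{-M}$ times its planted probability. So the two models are within $3/G$ in total variation.

Fix distinct tags and the public coins. Let $P_0$ be the variant of the planted model in which only own labels are overwritten. It has three properties:

- The agents' inputs (map, pointers and private coins) are independent.
- It depends on $y$ only through the own labels.
- The planted model is $P_0$ conditioned on $h(\delta^{(j)})=y^{(j)}$ for all $j$, an event of probability at least $2^{-bmM}$.

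*Step 2: interrogation.* Put

$$
K=3G,\qquad\tau=\frac{G^{-3m}}{4K},\qquad\Lambda=\frac{\tau L}{4MK}\ge\frac{2^r}{288MG^{3m+5}}\ge2^{r-r_1}>1 .
$$

We add messages to the protocol. A *state* $t$ is the list of all messages so far, and $\mathcal U$ is the set of unopened indices. After each original bit, repeat the following while possible.

Take the first $i$, nonempty $I\subseteq\mathcal U\cap J_i$ and value $a$ for which $P_0(u_I=a\mid t)>\tau^{|I|}$. Agent $i$ says whether $u_I=a$. If so, $I$ is opened, and every other agent $l$ announces $h_l(\alpha_j,a_j)$ for $j\in I$.

No question is asked twice, so this ends. Each message is a function of one agent's input and earlier messages. Hence the inputs remain independent under $P_0(\cdot\mid t)$. Before each original bit we therefore have

$$
P_0(u_I=a\mid t)\le\tau^{|I|}\quad\text{for all } I\subseteq\mathcal U\text{ and all }a. \tag{2}
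$$

This holds initially because $\tau L>1$.

Call $t$ *rare* if $P_0(t)<2L^M2^{-K}$. Given $y$, the final state is determined by the $B$ original bits and by $u$. Its planted probability of being rare is thus at most

$$2^BL^M\cdot2^{bmM}\cdot2L^M2^{-K}\le2^{-G}\le1/G.$$

If the final state is not rare, no earlier state is.

*Step 3: unopened labels have little influence.* Let $t$ be a non-rare state reached in the planted model just before an original bit. Let $Z$ consist of $u$ and that bit. We claim that the laws of $Z$ given $t$, under $P_0$ and in the planted model, are within $2G^{-2}$ in total variation.

The density of the latter with respect to the former is proportional to $\phi=\prod_{l=1}^m\phi_l$, where

$$
\phi_l=2^{b|\mathcal U\setminus J_l|}\,P_0\big(h_l(\alpha_j,u_j)=y_l^{(j)}\ \ \forall j\in\mathcal U\setminus J_l\ \big|\ t,Z\big).
$$

Let $Z_l$ consist of $u_{J_l}$, together with the next bit if agent $l$ sends it. Expanding the indicator in parities, $\phi_l-1$ is a signed sum of terms $\gamma(u_I)$, where

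$$
\gamma(a)=E_0\Big[\prod_{j\in I}\chi_j\big(h_l(\alpha_j,a_j)\big)\ \Big|\ t,Z_l\Big].
$$

There is one term for each nonempty $I\subseteq\mathcal U\setminus J_l$ and each choice of nontrivial parities $\chi_j:\{0,1\}^b\to\{\pm1\}$, $j\in I$.

Fix a term, put $k=|I|$, and fix a value $z$ of $Z_l$. Under $P_0$,

$$
p=\sum_a\gamma(a)\prod_{j\in I}\chi_j\big(h_l(\alpha_j,a_j)\big)
$$

is a multilinear polynomial of degree $k$ in independent uniform signs. The hypercontractive inequality gives $\|p\|_K\le K^{k/2}\|p\|_2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality,

$$
\|p\|_2^2=\sum_a\gamma(a)^2=E_0[p\mid t,z]\le P_0(t,z)^{-1/K}K^{k/2}\|p\|_2 .
$$

Thus $\sum_a\gamma(a)^2\le K^kP_0(t,z)^{-2/K}$. Since $Z_l$ takes at most $2L^M$ values, Jensen's inequality yields

$$
E_0\Big[\sum_a\gamma(a)^2\ \Big|\ t\Big]\le K^k\big(2L^M/P_0(t)\big)^{2/K}\le4K^k .
$$

Given $t$, the pointers $u_I$ are independent of $Z_l$. So (2) gives

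$$E_0[\gamma(u_I)^2\mid t]\le4(K\tau)^k\le G^{-3mk}.$$

As $|\gamma|\le1$ and $m\ge2$, the $L^m$ norm of $\gamma(u_I)$ under $P_0(\cdot\mid t)$ is at most $G^{-3k}$. Summing over terms, that of $\phi_l-1$ is at most $(1+2^bG^{-3})^M-1$. By Hölder's inequality again,

$$
E_0\big[|\phi-1|\ \big|\ t\big]\le(1+2^bG^{-3})^{mM}-1\le2G^{-2}.
$$

The total variation distance associated with the normalized density $\phi/E_0[\phi\mid t]$ is at most this quantity, which proves the claim.

*Step 4: the opening scheme.* The scheme draws uniform tags and the public coins. Before each original bit, at state $t$, it draws $Z$ afresh from $P_0(\cdot\mid t)$ and appends the bit. It then answers the interrogation using the drawn $u$. Whenever a set $I$ is opened, it opens those indices and appends their true labels. This requires only own labels and opened labels. If tags collide or a state of $P_0$-probability zero is reached, it stops with an arbitrary output.

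In both the scheme and the planted run, the next state is the same function of $(t,Z,y)$. Couple them step by step, and couple the planted run with the true one. Except with probability

$$3/G+1/G+1/G+2B/G^2\le6/G,$$

the tags are distinct and the scheme and the true run end in the same non-rare state.

*Step 5: openings are paid for by leakage.* Fix also the original bits $\pi$. The final state is then a function of $u$. Let $D'(u,\pi)$ be its number of opened indices if it is defined and not rare, and zero otherwise. For colliding tags put $D'=0$.

Each "no" about a set $I$ multiplies $P_0(t)$ by at most $e^{-\tau^{|I|}}$. In a non-rare run, the number of such answers therefore has at most $K\tau^{-|I|}$ possible values. The final state can be reconstructed from $\pi$, the family of opened sets, and the number of "no" answers about each of them.

There are at most $(2M)^k$ families of disjoint nonempty sets of total size $k$. Hence at most $(2MK/\tau)^k$ non-rare final states have $k$ openings, and each of them fixes $k$ pointers. For uniform $u$,

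$$
\mathbb E_u\Lambda^{D'(u,\pi)}\le1+\sum_{k\ge1}\Lambda^k\Big(\frac{2MK}{\tau L}\Big)^k=2 .
$$

In the true model, given $y$, distinct tags and the public coins, $u$ is uniform. Indeed, the model is invariant under permutations of $\Delta$ that preserve tags. Apply the variational inequality

$$\mathbb E_P\log\psi\le\mathrm{KL}(P\|U)+\log\mathbb E_U\psi$$

with $P$ the law of $u$ given also $\pi$, with $U$ uniform, and with $\psi=\Lambda^{D'}$. Averaging and using the chain rule, we obtain

$$
\mathbb ED'\cdot\log\Lambda\le I(u;\pi\mid y,\text{tags},\text{public coins})+1\le\mathcal L(Q)+1 .
$$

Finally, Step 4 gives $\mathbb ED\le\mathbb ED'+6M/G\le\mathbb ED'+2/r$. ∎

### 3.2 Lower bounds

Fix a finite problem and $N$. A sequence of protocols indexed by $r$ is *admissible* if $\log(BM)=o(r)$. Its leakage, measured in scenarios, is

$$
\ell=\liminf_{r\to\infty}\ \sup_Q\mathcal L(Q)/r .
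$$

The agents may hold far more than $N$ scenarios, since $N$ only defines the benchmark $x^*$. In view of Lemma 1(i), call an output *$c$-competitive* if

$$
\mathbb EV(\hat x)\le\frac{cn}N,\qquad\mathbb Ef(\hat x)\le\mathbb Ef(x^*)+\frac{\operatorname{osc}f}{20}. \tag{3}
$$

For a sequence of protocols, each requirement below is imposed for every $Q$, up to errors that vanish as $r\to\infty$. Errors between laws are measured in total variation.

**Theorem 4.** The following hold for admissible sequences.

(a) Let $1\le c\le\min\{m/100,\,N/(10n)\}$. There is a finite linear problem, satisfying the volume condition with $\rho=1/2$, on which being $c$-competitive requires

$$\ell\ge\frac{\min\{mn,N\}}{700c}.$$

(b) Let $n=mn_0$ and $\xi>0$. There is a finite problem with local constraints $x_{il}\ge w_{il}(\delta)$, $l=1,\dots,n_0$, on which reproducing the law of $x^*$ requires

$$\ell\ge n\big(1-e^{-N/(2n)}\big)-\xi.$$

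(c) On any finite problem, suppose that $\Pr\{V(\hat x)>\varepsilon\}\le\beta$ is guaranteed, where $\varepsilon<1$. Then for every $Q$ with $\mathcal L(Q)=o(r)$,

$$
\Pr\Big\{\sum_iV_i(\hat x)>\ln\frac1{1-\varepsilon}\Big\}\le\beta+o(1).
$$

*Proof 7.* Since $r_1=o(r)$, Theorem 3 reduces the claims to opening schemes. We omit the vanishing errors.

Let $Q$ and $Q'$ have the same marginals. Give each opening a *weight*: the total variation distance between $Q$ and $Q'$ conditioned on the own label of the opened scenario. Run a scheme under both laws with the same own labels and coins, coupling each opening optimally. A union bound over the first disagreement gives

$$
\mathrm{TV}(\text{outputs under }Q\text{ and }Q')\le\mathbb E_Q[\text{total weight of the openings}]. \tag{4}
$$

In the examples below, label $0$ and any unused labels impose no constraint. For a label $a$, its *full vector* is $(a,\dots,a)$. Its $m$ *singletons* have $a$ in one position and $0$ elsewhere. Unassigned probability goes to the zero vector.

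(a) Take $X=[0,2]^n$ and $f=\frac1{2n}\sum_lx_l$. Label $l\in\{1,\dots,n\}$ imposes $x_l\ge1$. Put

$$v=\frac1{10N},\qquad\theta=\frac{100c-1}{m-1}\le\frac{100c}m\le1.$$

For $\sigma\in\{0,1\}^n$, let $Q_\sigma$ give mass $v(1-\theta\sigma_l)$ to the full vector of $l$, and $v\theta\sigma_l$ to each of its singletons. The marginals do not depend on $\sigma$. Label $l$ appears in a scenario with probability $v$ if $\sigma_l=0$, and $10c/N$ if $\sigma_l=1$. These probabilities sum to at most one.

For uniform $\sigma$ and $l$, put $a_s=\Pr\{\hat x_l\ge1\mid\sigma_l=s\}$. Then

$$
\mathbb EV(\hat x)\ge\frac{5cn}N(1-a_1),\qquad\mathbb Ef(\hat x)\ge\frac{a_0+a_1}4,\qquad\mathbb Ef(x^*)\le\frac{0.1+1}4 .
$$

So (3) gives $a_1\ge0.8$ and $a_0+a_1\le1.3$, whence $a_1-a_0\ge0.3$.

When $\sigma_l$ is flipped, an opening has weight $\theta$ if its own label is $l$. It has weight $(m-1)v\theta/(1-nv)\le11c/N$ if its own label is $0$, and weight zero otherwise. Sum (4) over $l$, noting that conditioning on $\sigma_l=0$ at most doubles the expectation of a nonnegative variable. This gives

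$$
0.3\,n\le2\max\Big\{\frac{100c}m,\frac{11cn}N\Big\}\,\mathbb ED ,
$$

which proves (a).

(b) Take a large integer $H$, $X=[0,H]^n$ and $f=\sum_{i,l}x_{il}$. For $1\le k\le H$, label $(l,k)$ of agent $i$ imposes $x_{il}\ge H+1-k$. Put $v=1/(2nH)$ and $s=Nv$. Let $Q$ give mass $v$ to the full vector of each $(l,k)$. Let $Q^{lk}$ replace that of $(l,k)$ by its singletons, each of mass $v$. All these laws have the same marginals.

Under $Q$ we always have $x^*_{1l}=\dots=x^*_{ml}$. Under $Q^{lk}$ this fails whenever $S$ contains exactly one singleton and no label $(l,k')$ with $k'<k$. That event has probability $ms\,e^{-ms}e^{-(k-1)s}$.

An opening has weight $1$ if its own label is $(l,k)$, at most $2mv$ if it is $0$, and zero otherwise. Since $n_0H\cdot2mv=1$, the weights of any opening sum over $(l,k)$ to at most one. Summing (4),

$$
\mathbb E_QD\ge ne^{-ms}\sum_{k=1}^Hse^{-(k-1)s}\ge ne^{-ms}\big(1-e^{-N/(2n)}\big).
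$$

As $H\to\infty$ we have $s\to0$, which proves (b).

(c) Let $Q'$ be the product of the marginals of $Q$. Since $\mathbb E_QD=o(1)$, the outputs under $Q$ and $Q'$ differ by $o(1)$, by (4). Under $Q'$ the joint risk is $1-\prod_i(1-V_i)\ge1-e^{-\sum_iV_i}$. Apply the guarantee for $Q'$. ∎

Since $\ln\frac1{1-\varepsilon}=\varepsilon+O(\varepsilon^2)$, part (c) shows that subadditivity is essentially forced on every admissible protocol that leaks a vanishing fraction of a scenario.

## 4. APPLICATION TO DISTRIBUTED OPTIMIZATION

On finite problems, the schemes of Theorem 1 and Proposition 2 are admissible protocols. Give each agent $r$ scenarios, and draw the Poisson counts and the stamps from the public coins. Abort if a count exceeds $r$, which has vanishing probability. A disclosure, with its index and the agents' labels, takes $r+o(r)$ bits, and each "none" takes one bit. Leakage is at most the expected length, so $\ell\le\sup_Q\mathbb E_QD$. The upper and lower bounds can therefore be compared directly.

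*i) Cost-coupled programs.* Let $f=\sum_if_i$ on a shared decision vector. Theorem 1 needs only separating halfspaces, and values and subgradients of the local costs. In Theorem 2, each round solves private-scenario programs of the type studied by Falsone et al. (2020), so any distributed method that returns the tie-broken solution can be used.

**Corollary 1.** Let $9\le c\le\min\{m/100,\,N/(10n)\}$. Every program satisfying the volume condition with $\rho=1/2$ has a $c$-competitive scheme with

$$\mathbb ED\le324\min\{mn,N\}/c.$$

On some such program, every admissible $c$-competitive sequence has $\ell\ge\min\{mn,N\}/(700c)$.

*Proof 8.* In Theorem 1 take $\eta=1/20$, so that $k\le9n$, and $g=\lfloor c/9\rfloor\ge c/18$. This gives (3) with $\mathbb ED\le324mn/c$. Alternatively, agent 1 discloses its scenarios with stamp at most $1/c$, and all agents use them. This has $\mathbb ED=N/c$ and satisfies (3), by Lemma 1(i) and monotonicity of the optimal cost. Use the cheaper scheme. The lower bound is Theorem 4(a). ∎

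In words, over this range the risk inflation times the number of disclosed scenarios is of order $\min\{mn,N\}$ in the worst case.

*ii) Constraint-coupled programs.* Let each agent have $n_0$ local variables with uncertain bounds $x_{il}\ge w_{il}(\delta)$, and let $X$ contain any deterministic convex coupling constraints. Put $n=mn_0$. By Proposition 2 and Theorem 4(b), the worst-case leakage needed to reproduce the common-scenario solution lies between

$$
n\big(1-e^{-N/(2n)}\big)\quad\text{and}\quad n
$$

scenarios. For the sizes $m=15$, $n_0=5$ and $N=4500$ used by Falsone et al. (2020), programs of this form need on average at most 75 disclosed scenarios instead of 4500. The worst-case lower bound is $75(1-e^{-30})$.

## 5. CONCLUDING REMARKS

Under the conditions of Section 2, private datasets deliver the common-scenario solution with a disclosure bound that does not grow with the required reliability. In the two settings of Section 4, no admissible protocol does better in the worst case, up to a constant factor in the first and asymptotically exactly in the second.

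Three limitations remain. We do not know whether the cubic dependence on $d$ in Theorem 2 is necessary. The schemes use datasets of Poisson size, and require that each agent can evaluate its constraint on a disclosed scenario. The converse concerns long scenarios, unstructured encodings and a public transcript, so it does not exclude savings from publicly known structure, private channels or computational secrecy.
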